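# A Vocabulary Threshold for Discrete Diffusion: How Many Steps the Boltzmann Kernel Needs to Memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform discrete diffusion with the exact empirical denoiser is known to return a training sample once its time grid is fine enough. We study how many steps this takes, and find a threshold where the vocabulary size $K$ crosses the sequence length $d$. For well-separated datasets of moderate size, two steps suffice when $K\le d^{1-\epsilon}$. When $K\ge d^{1+\epsilon}$, polynomially many steps are necessary: every shorter grid has a dataset on which the output differs from each training sample in almost every token. Over arbitrary vocabularies, the worst-case number of steps for a dataset $D$ is $\log|D|$, up to factors polylogarithmic in $d$ and $\log|D|$.

## 1 Introduction

Theories of creativity in diffusion models start from the premise that the unconstrained loss optimum memorizes [2]. Bechara et al. [1] prove this for uniform discrete diffusion, where the optimum is a Boltzmann kernel over the training set. Their bound is vacuous unless the sampler takes $\Omega(d^2)$ steps. Yet their experiments, with $d=1024$ and $K\le 8$, come close to memorization after 40 steps. This raises the following question:

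> *How many steps does the exact Boltzmann kernel need to memorize, and does the size of the vocabulary matter?*

The closest earlier results concern sampling from the correct distribution. Dmitriev, Huang and Wei give a sampler whose step count scales with the dual total correlation, which is at most $\log|D|$ [5]. They also prove a lower bound linear in $d$ for the path divergence of $\tau$-leaping [4]. Chen and Wang show that $\tilde\Theta(\sqrt d)$ queries to an approximate score oracle are necessary and sufficient for a family of random empirical measures [6].

Neither lower bound prevents an exact denoiser from reaching *some* training sample quickly, because uniform diffusion can repair its earlier errors. A lower bound for memorization must defeat this repair at every step. Our contributions are as follows:

- We show that two steps, the fewest possible, suffice whenever the training samples are separated by much more than $\sqrt{Kd\log|D|}\,\log d$ tokens (Section 2).
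- We show that polynomially many steps are necessary once $K\ge d^{1+\epsilon}$, even for samples separated by $d/3$ tokens (Section 3).
- We give nearly matching upper and lower bounds for arbitrary vocabularies (Section 4).

## 2 A two-step bound for small vocabularies

We use the setting of [1]. Let $D\subset\mathcal V^d$ be a set of words, with $K=|\mathcal V|$ and $d,K,|D|\ge2$. Let $\delta_D$ be its minimum Hamming distance, and write $\operatorname{ag}(x,y)=d-d_H(x,y)$ for the number of agreeing tokens.

We describe an $N$-step grid by its signal levels in sampling order, $0=\alpha_0<\dots<\alpha_N=1$. This covers every noise schedule. The empirical posterior at time $n$ is

$$
\pi_n(y\mid x)\propto(1+\lambda_n)^{\operatorname{ag}(x,y)},\qquad y\in D,\qquad \lambda_n=\frac{K\alpha_n}{1-\alpha_n}.
$$

Ancestral sampling [3] starts from a uniform word $x^0$. Step $n$ treats the positions independently. At position $k$ it draws a token $c$ from the $k$-th marginal of $\pi_n(\cdot\mid x^n)$, and then applies Bayes' rule to the forward process. With

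$$
h_n=\frac{\alpha_{n+1}-\alpha_n}{1-\alpha_n},\qquad g_n=h_n\,\frac{1-\alpha_{n+1}}{\alpha_{n+1}},
$$

this rule reads:

- If $c\ne x^n_k$, the token becomes $c$ with probability $h_n$, is redrawn uniformly with probability $g_n$, and otherwise stays.
- If $c=x^n_k$, it is redrawn uniformly with probability $g_n/(1+\lambda_n)$, and otherwise stays.

The sampler *memorizes* if $x^N\in D$.

> **Proposition 1 (Two steps suffice).** There is an absolute constant $C$ such that, for every dataset, the grid $(0,\frac12,1)$ satisfies
> $$\mathbb P(x^2\notin D)\le C\,\frac{\sqrt{Kd\log|D|}\,\log d}{\delta_D}.$$

Appendix A contains the proof. One step cannot suffice: on two constant words it memorizes with probability $2^{1-d}$.

**Interpretation of the bound.** The last step fails only when several training samples nearly tie. The noise left after the first step matches each sample in about $d/2K$ positions, and the fluctuations of these matches break ties. This is a Hamming version of the isolation lemma [9]. Once $K\gg d$, the noise can miss every training sample.

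## 3 Large vocabularies break memorization

> **Proposition 2 (Polynomially many steps are necessary).** There are absolute constants $c,C>0$ with the following property. Fix $\epsilon\in(0,1]$, let $d$ be large, and let $K\ge d^{1+\epsilon}$. For every grid with $N\le d^{c\epsilon^2}$ steps, there is a dataset with
> $$\delta_D\ge d/3,\qquad \log|D|\le\max(N,\log d)^{C/\epsilon}\le d^{\epsilon/2},$$
> on which $\max_{y\in D}\operatorname{ag}(x^N,y)=o(d)$ with probability $1-o(1)$.

We prove this in Appendix B. Together, the two propositions locate the threshold.

> **Corollary (Vocabulary threshold).** Fix $\epsilon\in(0,1)$. Let $N^\star$ be the fewest steps of a grid that memorizes, with probability at least $1/2$, every dataset with $\delta_D\ge d/3$ and $\log|D|\le d^{\epsilon/2}$. For large $d$,
> $$N^\star=2\ \text{ if }K\le d^{1-\epsilon},\qquad N^\star\ge d^{c\epsilon^2}\ \text{ if }K\ge d^{1+\epsilon}.$$

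**Interpretation of the construction.** The dataset is a union of blocks of rapidly decreasing size, each built from random codes. The dominant block can explain slightly more tokens than the sampler has written so far. A step that writes many tokens independently exceeds this capacity.

The next block then explains the state better and takes over. It accepts only part of what has been written, and uses new vocabulary on the remaining positions. Each attempt at repair therefore restarts the generation on those positions.

## 4 Extension to arbitrary vocabularies

The next bound needs no assumption on $K$ or $\delta_D$.

> **Proposition 3 (A general upper bound).** For every $\gamma\in(0,\frac12]$ there is a grid, depending only on $d,K,|D|$ and $\gamma$, with
> $$N=O\big(\log|D|\cdot\log(d\log|D|)\cdot\log(1/\gamma)\big)$$
> steps and $\mathbb P(x^N\notin D)\le\gamma$.

Its proof, in Appendix C, adapts the information accounting of [5, 7, 8] to the ancestral sampler and then restarts it. The factor $\log|D|$ is the same as in the bounds for sampling. It cannot be improved polynomially, even if any training sample is an acceptable output.

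> **Proposition 4 (The general bound is nearly tight).** For every large $N$ there is a random dataset with $d=N^3$, $\delta_D\ge d/3$ and $\log|D|=O(N\log^6N)$ such that, for every $K\ge|D|^2$ and every $N$-step grid, $\max_{y\in D}\operatorname{ag}(x^N,y)=o(d)$ with probability $1-o(1)$ over the dataset and the sampler.

The proof is in Appendix D. The law of this dataset does not depend on the grid, so the result also covers randomized grids.

**Theoretical summary.** The first two rows refer to the datasets of the Corollary.

| Vocabulary | Sufficient steps | Necessary steps |
|---|---|---|
| $K\le d^{1-\epsilon}$ | $2$ | $2$ |
| $K\ge d^{1+\epsilon}$ | $\tilde O(d^{\epsilon/2})$ | $d^{c\epsilon^2}$ |
| Arbitrary | $\tilde O(\log\lvert D\rvert)$ | $\tilde\Omega(\log\lvert D\rvert)$ |

## 5 Conclusion

For separated data with small vocabularies, the $\Omega(d^2)$ steps required by [1] can be reduced to two. For large vocabularies, the exact optimum can produce entirely novel outputs after polynomially many steps, with no architectural bias at all.

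Our hard datasets are synthetic, and we have not optimized the exponents in Proposition 2. Its dataset is also chosen after the grid. We do not know whether randomized or data-dependent grids can always memorize in polylogarithmically many steps when $K$ is polynomial in $d$.

# Appendix

## A Small vocabularies memorize in two steps

Write $H=\log|D|$. We first show that uniform noise brings two posterior draws close together. The argument is a discrete form of the integration by parts used for spin glasses [10].

**Lemma 1 (Isolation).** Let the tokens $x_k$, $k\in S$, be independent and uniform, with the other tokens fixed. Let $0<b\le1$. Given $x$, draw $y,y'$ independently from $\pi(y)\propto e^{b\operatorname{ag}(x,y)}$ on $D$. Then

$$
\mathbb E\,\#\{k\in S:y_k\ne y'_k\}\le\frac6b\big(\sqrt{2KdH}+KH\big).
$$

*Proof.* Fix $k\in S$. Let $p$ be the $k$-th marginal of $\pi$ after the factor of position $k$ is removed. It does not depend on $x_k$, and the full marginal is

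$$
\pi_k(c)=\frac{p(c)\,e^{b\mathbf 1\{c=x_k\}}}{1+(e^b-1)p(x_k)}.
$$

Averaging over $x_k$ gives

$$
\mathbb P(y_k=x_k)-\frac1K=\frac1K\,\mathbb E\sum_c\frac{(e^b-1)p(c)(1-p(c))}{1+(e^b-1)p(c)}\ge\frac{1-e^{-b}}K\,\mathbb E\sum_{c\ne c'}p(c)p(c').
$$

For $c\ne c'$ we have $\pi_k(c)\pi_k(c')\le e^bp(c)p(c')$. Since $e^{-b}(1-e^{-b})\ge b/6$, the right side is at least $\frac b{6K}\mathbb P(y_k\ne y'_k)$.

Sum over $k\in S$. The left side is at most the expected maximum of $|D|$ centred $\mathrm{Bin}(|S|,1/K)$ variables. Bernstein's maximal inequality bounds this by $\sqrt{2dH/K}+H$. ∎

**Proof of Proposition 1.** We may assume that the claimed bound is below one. For large $C$, this gives $KH\le d$ and $\delta_D\ge\max(32H,16\log d)$.

The first step redraws a set $S$ that contains each position independently with probability $1/2$. Every two training samples differ on at least $\delta_D/4$ positions of $S$, except with probability $|D|^2e^{-\delta_D/8}\le1/d$. Condition on such an $S$ and on the tokens outside it.

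Apply Lemma 1 to $x^1$ with $b=1/(2\log_2d)$. Since $\mathbb P(y\ne y')\ge\mathbb E(1-\max\pi)$, we obtain

$$
\mathbb P\Big(\max\pi<\frac23\Big)\le\frac{72}{b\,\delta_D}\big(\sqrt{2KdH}+KH\big).
$$

Otherwise some $y^\star$ has $\pi(y^\star)\ge2/3$. Put $\Delta_y=\operatorname{ag}(x^1,y^\star)-\operatorname{ag}(x^1,y)$. The sampler's inverse temperature is $\beta=\log(1+K)\ge1$, so

$$
\sum_{y\ne y^\star}e^{-\beta\Delta_y}\le\Big(\sum_{y\ne y^\star}e^{-b\Delta_y}\Big)^{\beta/b}\le2^{-1/b}=d^{-2}.
$$

The last step draws each token from its posterior marginal. By a union bound it returns $y^\star$, except with probability $1/d$. Adding the three failure probabilities proves the claim. ∎

## B Large vocabularies require polynomially many steps

We first explain how to turn a distribution into a dataset (B.1), and then construct the dataset (B.2). Next we analyze an ideal process with independent positions (B.3) and couple the sampler to it (B.4). The abbreviation w.h.p. means with probability $1-o(1)$, uniformly over grids.

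### B.1 From distributions to datasets

For a distribution $\mu$ on words, let $Z_\mu(x)=\mathbb E_{y\sim\mu}(1+\lambda)^{\operatorname{ag}(x,y)}$. Its posterior is $\mu$ reweighted by the same factor. A *pattern* assigns tokens to some of the positions.

**Lemma 2 (Finite samples imitate $\mu$).** Let $d$ be large. Suppose every pattern on at most $T+1$ positions has $\mu$-probability either zero or at least $p\ge e^{-d}$. Let $\hat\mu$ be the empirical law of at least $d^{30}/p$ independent draws.

With probability at least $1-e^{-d}$, the values of $Z(x)$ and all posterior marginals under $\hat\mu$ and $\mu$ agree up to a factor $1\pm3d^{-10}$. This holds for all $\lambda\ge0$ and all $x$ that match each word in the support of $\mu$ in at most $T$ positions, not counting positions where $\mu$ is deterministic.

*Proof.* At most $2^d/p$ such patterns have positive probability. By Chernoff's bound and a union bound, all their frequencies are correct up to a factor $1\pm d^{-10}$. Remove the common factor of the deterministic positions and expand

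$$
(1+\lambda)^{\operatorname{ag}(x,y)}=\sum_J\lambda^{|J|}\,\mathbf 1\{y_J=x_J\}.
$$

Then $Z$ and the numerators of the marginals are nonnegative combinations of these frequencies. ∎

To separate the samples, we append an independent uniform bit, called a *tag*, to their tokens. Suppose $e^{o(d)}$ words carry tags on a common set of $(1-o(1))d$ positions. Then w.h.p. every two differ in at least $d/3$ positions. Averaging over tags replaces $\lambda$ by $\lambda/2$ on those positions, with agreement computed without the tags.

Both constructions use only a small part of $\mathcal V$. We write $\bot$ for any unused token.

### B.2 The construction

**Parameters.** Put

$$
s=\lfloor d^{\epsilon/12}\rfloor,\quad q=s^4,\quad F=q^{7/8},\quad P=\max(N,\log d),\quad \eta=\frac{200\log P}{\log q},\quad B=3P^8d^{\eta}.
$$

With $c=10^{-6}$ and $d$ large,

$$
K\ge dq^3,\qquad \eta<1,\qquad B\le P^{810/\epsilon}\le q^{1/100}.\tag{1}
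$$

Let $\nu$ be the law of $\max(v,s)$ for $v$ uniform on $\{1,\dots,q\}$. Its atoms have mass at least $1/q$, and $Q=1/\sum_v\nu(v)^2$ satisfies $q/(1+q^{-1/2})\le Q\le q$.

The used tokens are triples (label, value, tag), with labels $0,\dots,N-1$. A *fresh* token of label $a$ has a value drawn from $\nu$ and a uniform tag. It equals $\star_a=(a,s,0)$ with probability $\theta=q^{-3/4}/2$, and no token is more likely.

**Zones.** At each time $n<N$, we partition the positions deterministically into *live zones* $A_a(n)$, with $a\le n$, and *fixed zones* $S_a$. Start from $A_0(0)=\{1,\dots,d\}$. For a live label define

$$
\tau_a(n)=\frac{\alpha_n-\alpha_a}{1-\alpha_a},\qquad m_a(n)=|A_a(n)|\,\tau_a(n),\qquad t_a(n)=\max\big(m_a(n),P^8\big).
$$

Here $m_a(n)$ will be the expected number of label-$a$ tokens in the zone. To pass to time $n+1$, write $t=t_a(n)$ and $m^+=|A_a(n)|\tau_a(n+1)$. Apply to each live label the first rule that fits.

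1. **Retire**, if $m^+>F$. Choose $\lceil|A_a(n)|/P^2\rceil$ positions of the zone to form the permanent fixed zone $S_a$, and release the others. Label $a$ is no longer live.
2. **Trim**, if $m^+>(1+1/P)t$. Retain a smallest subset for which $m_a(n+1)\ge t(m^+/t)^\eta$, and release the others.
3. **Keep** the zone unchanged otherwise.

The released positions form $A_{n+1}(n+1)$, which may be empty. The fixed zones contain at most $N(d/P^2+1)=o(d)$ positions in total.

Let $\tilde\tau=\max(\tau_a,1/d)$. While label $a$ is live, a step multiplies $t_a$ by a factor between $1$ and $(1+1/P)(\tilde\tau(n+1)/\tilde\tau(n))^\eta$. Indeed, $m^+/t\le\tilde\tau(n+1)/\tilde\tau(n)$, and rounding adds at most one. Telescoping gives

$$
t_a(n)\le B.\tag{2}
$$

**Codes.** A *period* of a label is a maximal interval of times linked by the keep rule. For each period, let $t$ be the value of $t_a$ at its last time, and put $t'=\lceil(1+P^{-3})t\rceil$. Draw a code of $d^{30}q^{t'+1}$ independent words on the zone, with entries drawn independently from $\nu$.

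By Lemma 2, this code imitates the product law whenever the zone holds at most $t'$ tokens of its label.

**Blocks.** A word from the distribution $\mu_n$ has an independent uniform codeword on each live zone, taken from the period containing $n$. These tokens carry the zone's label and uniform tags. On each zone $S_a$ fixed by time $n$, the word equals $\star_a$.

Block $n$ consists of $\lceil e^{P^3B}\rceil d^{10(N-n)}$ independent draws from $\mu_n$, and $D$ is the union of the blocks. Then $\log|D|\le B^2$, and w.h.p. $\delta_D\ge d/3$.

Put $T=2NB$. Every possible pattern on at most $T+1$ positions has $\mu_n$-probability at least $e^{-O(NB\log d)}$. Hence Lemma 2 applies to each block with this $T$.

### B.3 The ideal process

At time $n$, call a token *current* if it has label $a$ and lies in $A_a(n)$, or if it equals $\star_a$ and lies in a fixed zone $S_a$.

The ideal process starts from $\bot^d$. At step $n$, current tokens stay. Every other position independently receives a new token with probability $h_n$, becomes $\bot$ with probability $g_n$, and otherwise stays. The new token is a fresh token of label $a$ in $A_a(n)$, and is $\star_a$ in $S_a$.

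The positions evolve independently of each other and of the codes and blocks. A position of $A_a(n)$ is current with probability $1-\prod_{l=a}^{n-1}(1-h_l)=\tau_a(n)$. While a label is live, the values of its tokens are independent draws from $\nu$, given their positions.

Call two blocks *equivalent* if only the keep rule is used between their times. Equivalent blocks are drawn from the same distribution.

**Lemma 3 (The intended block dominates).** W.h.p. over the dataset and the ideal process, the following hold at every time $n<N$:

(i) each live zone holds at most $t'$ current tokens, where $t'$ belongs to its present period;

(ii) the posterior gives mass $O(d^{-9})$ to the blocks not equivalent to block $n$.

*Proof.* A sum of independent indicators with mean at most $m$, where $m\ge P^8$, deviates from its mean by more than $P^{-3}m$ with probability at most $2e^{-P^2/3}$. We use this for $O(N^3)$ counts, and it gives (i). Also, w.h.p. no current token in a live zone ever equals $\star_a$, because $N^2B\theta=o(1)$.

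Fix $n$, and write $x$ for the ideal state and $\lambda=\lambda_n$. Let $Z_e$ be the average of $(1+\lambda)^{\operatorname{ag}(x,y)}$ over block $e$. By (i) and Lemma 2,

$$
Z_n=(1+o(1))\,(1+\lambda)^f\prod_k\big(1+\lambda\nu(v_k)/2\big).\tag{3}
$$

Here $f$ counts the current tokens in fixed zones, and $v_k$ runs over the values of the current tokens in live zones.

*Later blocks.* Let $e>n$. Zones only shrink, and $t'$ only grows. Zones that become fixed after time $n$ contain no $\star_a$ yet. So $Z_e$ has the form (3) with a subset of the factors, and $Z_e\le2Z_n$. The block sizes then give these blocks total mass $O(d^{-10})$.

Now let $e<n$ be a block not equivalent to $n$. Some trim or retirement has occurred, so $d\alpha_n\ge1$ and $\lambda\ge q^3$. Put $\beta=\log(1+\lambda/2)\ge2\log q$. Block $e$ is at most $d^{10N}\le\exp(10P^2)$ times larger than block $n$. It therefore suffices to show $Z_e\le\exp(-P^3)Z_n$. We compare the two blocks one label at a time.

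*Trimmed labels.* Suppose label $a$ is live at times $e$ and $n$, and is trimmed in between, first at step $l\ge e$. Let $\mathcal C$ be its code at time $e$, so that $t=t_a(l)$. Put

$$
R=\frac{\min\big(|A_a(l)|\tau_a(n),\,NF\big)}{t},\qquad \xi=\eta\log R.
$$

Then $1+1/P<R\le q^{0.9}$ and $\xi\ge P^{-2}$.

Each step writes at most $F$ tokens of this label in expectation. So the expected number of its tokens in $A_a(l)$ at time $n$ is at most $Rt$, and w.h.p. the actual number is at most $Rt'$.

After step $l$, each step $i$ multiplies $m_a$ by at least $(\tau_a(i+1)/\tau_a(i))^\eta$. Together with the trim rule at step $l$, this gives $m_a(n)\ge tR^\eta\ge t(1+\xi)$. The number $j$ of current tokens of label $a$ therefore satisfies

$$
j\ge t(1+0.8\,\xi).\tag{4}
$$

We bound the old code by a fractional moment, as for the random energy model [11]. Put $z=Q/(R-1)$, so that $q^{1/11}\le z\le qP\le e^\beta$. Let $\Sigma=\sum_{y\in\mathcal C}z^{\operatorname{ag}(x,y)}$, counting matches with the values of label-$a$ tokens. Averaging over the code and these values gives

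$$
\mathbb E\,\Sigma\le|\mathcal C|\,(1+z/Q)^{Rt'}.
$$

By Markov's inequality, except with probability $1/d$,

$$
\log\Sigma\le t'\log z+t'\psi(R)+O(\log d),\qquad \psi(R)=\log R+(R-1)\log\frac R{R-1}.
$$

There are at most $N^3=o(d)$ triples $(a,e,n)$, so this holds for all of them w.h.p.

Treating $R\le2$ and $R>2$ separately shows that $\psi(R)\le3\log P\log R$. Hence

$$
\frac{\log\Sigma}{\log z}\le t'\Big(1+\frac{33}{200}\xi\Big)+O(1/\epsilon)\le t(1+0.2\,\xi).\tag{5}
$$

In particular, no word of $\mathcal C$ matches more than $m_a(n)\le B$ tokens.

Since $z\le e^\beta$, the factor of label $a$ in $Z_{\mu_e}$ is at most

$$
|\mathcal C|^{-1}\Sigma^{\beta/\log z}\le(e^\beta/q)^t\,e^{0.2\beta\xi t}.
$$

By (3) and (4), its factor in $Z_{\mu_n}$ is at least

$$
\tfrac12(e^\beta/q)^j\ge\tfrac12(e^\beta/q)^t\,e^{0.4\beta\xi t}.
$$

As $\xi t\ge P^6$, the second factor exceeds the first by a ratio of at least $\exp(P^5)$.

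*Retired labels.* Suppose label $a$ is live at time $e$ and retires at step $l<n$, with $m^+>F$. Through step $l$, each position receives at most one token of this label, and their expected total is at most $Nm^+$.

The number $X$ of these tokens matched by a random codeword thus satisfies $\mathbb E\exp(X)\le\exp(2Nm^+/Q)$. By a union bound, w.h.p. every word of the time-$e$ code matches at most $3Nm^+/q+O(B\log d)$ of them.

On the other hand, w.h.p. $S_a$ holds at least $\theta m^+/(2P^2)$ copies of $\star_a$ at time $l+1$, and these stay. Every later token of label $a$ is a further $\star_a$ in $S_a$, which all words of block $n$ match. On this label, each word of block $n$ therefore beats each word of block $e$ by at least

$$
\frac{\theta m^+}{2P^2}-\frac{3Nm^+}q-O(B\log d)\ge q^{1/10}\tag{6}
$$

matches, where we used (1).

*Combining the labels.* Zones fixed by time $e$ contribute equally to both blocks.

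Suppose first that some label live at time $e$ has retired. Each label that has not retired gives block $e$ at most $2B$ matches, by (i) and (5). By (6), every word of block $e$ trails every word of block $n$ by at least $q^{1/10}-2NB\ge P^3$ matches.

Otherwise Lemma 2 applies to block $e$, and we may compare $Z_{\mu_e}$ with $Z_{\mu_n}$. Labels that were always kept contribute equal factors. Labels introduced after time $e$ contribute factors of at least one to $Z_{\mu_n}$. At least one label was trimmed, so $Z_e\le2\exp(-P^5)Z_n$. ∎

### B.4 Proof of Proposition 2

Identify all unused tokens with $\bot$, which does not change the posterior. We couple the sampler to the ideal process, one step at a time, while the conclusions of Lemma 3 hold.

By Lemmas 2 and 3, each posterior marginal is within $O(d^{-8})$ of the marginal for a prior with independent fresh tokens in live zones and $\star_a$ in fixed zones. At a position that is not current, this marginal is the law of the new token in the ideal process. At a current position, it gives the present token probability at least $1-2q/\lambda_n$.

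The coupling can therefore fail in three ways:

(a) The errors in the marginals contribute $O(Nd^{-7})$.

(b) An initial token or a uniform redraw may be a used token. This contributes $O(N^2dq/K)$.

(c) A current token may change, with probability at most $3q/\lambda_n$. The expected number of current tokens is at most $d\alpha_n$, so this contributes $O(Ndq/K)$.

All three are $o(1)$ by (1).

The last ideal step has $h_{N-1}=1$. It writes independent fresh tokens everywhere, except in the fixed zones and at no more than $2NB$ current positions. Each fresh token matches a given word with probability at most $\theta$. By Chernoff's bound and a union bound over $D$, w.h.p. every training word matches the output in at most

$$
o(d)+2NB+2\theta d+\log|D|+\log d=o(d)
$$

positions. This probability is averaged over the random dataset, so some realization with $\delta_D\ge d/3$ has the stated property. The size bound follows from $\log|D|\le B^2$ and (1), with $C=2000$. ∎

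## C The general upper bound

**Proof of Proposition 3.** Again write $H=\log|D|$. After the first step, parametrize the grid by $1-\alpha=(1-\alpha_1)e^{-s}$. Let $D^\star(x)$ be the set of training samples nearest to $x$.

As $\alpha_1\to1$, a step of length $\Delta$ converges to the following rule. Each position is independently resampled, with probability $1-e^{-\Delta}$, from its marginal under the uniform law on $D^\star(x)$. The convergence is uniform over states and over datasets of the given size, and training samples are absorbing in the limit.

It suffices to find a round of $O(H\log(dH))$ limiting steps that reaches $D$ with probability at least $1/2$ from any state $x$. We then repeat the round $\lceil\log_2(2/\gamma)\rceil$ times, finish with a step to $\alpha=1$, and take $\alpha_1$ close enough to one.

*An exact process.* Draw $Y$ uniformly from $D^\star(x)$. Starting from $X_0=x$, let each position $k$ switch to $Y_k$ at an independent exponential time of rate one. All candidates for $Y$ are equally far from $x$. Hence, given the path up to time $s$, the word $Y$ is uniform on the candidates that agree with every change, and these form $D^\star(X_s)$. The sampler's step is thus the product of the one-position marginals of the exact step.

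*The information rate.* Let $p_{k,s}$ be the posterior law of $Y_k$. An unchanged position jumps to $c\ne x_k$ at rate $\mathbf 1\{Y_k=c\}$ given $Y$, and at rate $p_{k,s}(c)$ given only the path. Therefore

$$
\iota(s):=\frac{d}{ds}I(Y;X_s)=\mathbb E\sum_k\sum_{c\ne x_k}p_{k,s}(c)\log\frac1{p_{k,s}(c)}.
$$

Posteriors are martingales and $p\log(1/p)$ is concave, so $\iota$ is nonincreasing. Also $\iota(0)\le dH$ and $\int_0^\infty\iota\le H$.

*The factorization error.* For a step from $X=X_s$ to $X'=X_{s+\Delta}$, the expected KL divergence from the exact step to the product of its marginals is

$$
\sum_kI(X'_k;Y\mid X)-I(X';Y\mid X)\le\Delta\big(\iota(s)-\iota(s+\Delta)\big).
$$

To bound the first term, we applied the same monotonicity to each position observed alone.

Put $\kappa=1/(16H)$. Take $s_0=0$, $s_1=\kappa/d$ and $s_{n+1}=(1+\kappa)s_n$, stopping once $s_n\ge\log4d$. The total divergence is at most

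$$
s_1\iota(0)+\kappa\sum_{n\ge1}s_n\big(\iota(s_n)-\iota(s_{n+1})\big)\le2\kappa H=\frac18.
$$

By Pinsker's inequality, the two processes are within $1/4$ in total variation. The exact process has reached $Y$ with probability at least $3/4$, so the round succeeds with probability at least $1/2$. ∎

## D The nearly matching lower bound

We now replace the knowledge of the grid by random capacities. The sampler can pass a capacity only by landing on it exactly. Codes with hidden dimensions were used for lower bounds on masked and parallel sampling in [7, 12]. Here they are combined with a takeover by a new label after each miss.

### D.1 The construction

Let $d=N^3$, let $q\in[d^3,2d^3]$ be prime, and regard the positions as elements of $\mathbb F_q$. Put $b=\lceil\log_2(N\log N)\rceil$ and $T=\lceil N\log^3N\rceil$.

For each label $a<N$, set $t_{a,0}=\lceil\log^2N\rceil$. For $1\le i\le b$, let the increments $t_{a,i}-t_{a,i-1}$ be independent geometric variables on $\{1,2,\dots\}$ with mean $2^i$. W.h.p. all $t_{a,b}\le T$.

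The code $\mathcal C_a$ consists of the words

$$
k\mapsto\big(a,f_1(k),\dots,f_b(k)\big),\qquad f_i\in\mathbb F_q[X],\quad\deg f_i<t_{a,i}.
$$

There are $K_0=Nq^b$ such tokens, and we call $f_i(k)$ the $i$-th *layer*. A pattern of label-$a$ tokens is *$i$-consistent* if its first $i$ layers lie on polynomials of the prescribed degrees. It is *admissible* if, for some $1\le i\le b$, it is $(i-1)$-consistent and has at most $4t_{a,i}$ tokens. Subpatterns of admissible patterns are admissible.

Consider triples $(a,y,\sigma)$. Here $y\in\mathcal C_a$, and $\sigma$ is a pattern of at most $T$ tokens with labels below $a$, admissible for each label separately. The triple represents $y$ overwritten by $\sigma$, and has weight

$$
d^{-10a}\,(d^{10}K_0)^{-|\sigma|}/|\mathcal C_a|.\tag{7}
$$

The total weight lies in $[1,2]$. Normalize it and add tags to obtain a distribution $\mu$.

Let $D$ consist of $\lceil\exp(N\log^6N)\rceil$ draws from $\mu$. Possible patterns on at most $2T+1$ positions have probability at least $\exp(-O(N\log^5N))$, so Lemma 2 applies with $2T$. W.h.p. $\delta_D\ge d/3$, and conditioning on this changes all probabilities by $o(1)$.

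### D.2 Proof of Proposition 4

The proof has three steps: (a) we compute the sampler's step on a class of regular states, (b) we show that the state remains regular, and (c) we examine the output.

Call a state *regular*, with active label $a$ and stage $i\le b$, if the following hold:

1. No token has a label above $a$.
2. The $j$ tokens of label $a$ are $(i-1)$-consistent and $j<t_{a,i}$. If $i>1$, then also $j\ge t_{a,i-1}$.
3. Each label $a'<a$ has a final stage $i'$, and we write $u_{a'}=t_{a',i'}$. Its $j_{a'}$ tokens are $(i'-1)$-consistent but not $i'$-consistent, and no $2u_{a'}$ of them are $i'$-consistent.
4. We have $\sum_{a'<a}4u_{a'}\le T$.

The state $\bot^d$ is regular with $(a,i)=(0,1)$.

*Step (a).* For $a'<a$, the largest admissible subsets of the label-$a'$ tokens are exactly the subsets of size $\min(j_{a'},4u_{a'})$. Every word of $\mathcal C_{a'}$ matches strictly fewer. The maximum agreement under $\mu$ is therefore

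$$
j+\sum_{a'<a}\min(j_{a'},4u_{a'})\le2T,
$$

and triples with label below $a$ do not attain it.

Condition $\mu$ on maximum agreement. The tags contribute a common factor. At least a fraction $K_0^{-j}$ of $\mathcal C_a$ matches the active tokens, so by (7) the triples with label above $a$ have mass $O(d^{-10})$. Triples whose pattern contains an unmatched token have mass $O(d^{-9})$.

If $\lambda_n\ge d^{10}|D|$, the sampler's posterior is within $d^{-10}$ of the uniform law on the nearest samples. Lemma 2, with $\lambda\to\infty$, transfers the marginals just computed to that law. If $\lambda_n<d^{10}|D|$, then $d\alpha_n=o(1)$. W.h.p. the state is then still $\bot^d$, where all samples tie.

Uniform draws hit a used token, or replace a matched token, with total probability $o(1)$. So, while the state is regular, the sampler can be coupled with total error $o(1)$ to the following ideal step:

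- Active tokens stay.
- Each token of a label $a'<a$ is independently *protected*, and stays, with probability $\min(1,4u_{a'}/j_{a'})$.
- Every other position independently receives a label-$a$ token with probability $h_n$, becomes $\bot$ with probability $g_n$, and otherwise stays. In a new token, the layers below $i$ follow the polynomials already determined, and the remaining layers and the tag are uniform.

*Step (b).* Let $j'$ be the new number of active tokens. If $j'<t_{a,i}$, the stage is unchanged. If $j'=t_{a,i}$, it becomes $i+1$. If $j'>t_{a,i}$, then $i$ is the final stage of $a$, and label $a+1$ becomes active at stage one. We stop the ideal process if regularity fails.

When a label ends, its $j'$ values in layer $i$ are independent and uniform. They are consistent with probability at most $1/q$. With $u=t_{a,i}$, some $2u$ of them are consistent with probability at most $d^{2u}q^{-u}\le d^{-u}$.

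Afterwards the label gains no tokens, and loses none while it has at most $4u$. While it has more, at least $3u$ are protected in each step, except with probability $e^{-u/8}$. Since $u\ge\log^2N$, a union bound shows that condition 3 holds throughout w.h.p.

It remains to bound the stages and check condition 4. Reveal each threshold only when it is reached or passed. Given the history, $t_{a,i}-\max(j,t_{a,i-1})$ is geometric with mean $2^i$, and is independent of $j'$. A step in stage $i$ therefore advances the stage with probability at most $2^{-i}$.

Let $N_i$ count the steps spent in stage $i$, and let $V_i$ count the labels that reach it. Then

$$
V_1\le N,\qquad \mathbb EV_{i+1}\le2^{-i}\,\mathbb EN_i,\qquad\sum_iN_i\le N.
$$

In particular, stage $b+1$ is reached with probability at most $N2^{-b}=o(1)$.

Whether a label reaches stage $i$ is independent of its $i$-th increment. Hence

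$$
\mathbb E\sum_au_a\le N\lceil\log^2N\rceil+\sum_{i=1}^b2^i\,\mathbb EV_i\le N\lceil\log^2N\rceil+4N=o(T).
$$

By Markov's inequality, condition 4 also holds throughout w.h.p.

*Step (c).* The last step has $h_{N-1}=1$. W.h.p. at most $3T$ tokens are active or protected, and every other position receives an independent uniform value in layer $b$. By Chernoff's bound and a union bound, w.h.p. each training word matches the output in $O(T+\log|D|)=o(d)$ positions. ∎
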